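# Auditing Local Explanations is Hardest When They Overlap: Tight Sample Complexity Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

An auditor sees a model's decisions and local explanations on random inputs, and wants to estimate how often an explanation misdescribes more than a $\gamma$ fraction of its region. For regions of mass $\lambda$ and tolerances $\epsilon_1,\epsilon_2\le\epsilon$, Bhattacharjee and von Luxburg (2024) proved that this takes $\Omega(\epsilon^{-1}\lambda^{-1+O(\epsilon)})$ points. Their upper bound is polynomially larger. We close the gap. In their parameter range, the worst-case sample complexity at confidence $1-\delta$ is
$$\Theta\left(\frac{\log(1/(\epsilon_2\delta))}{\lambda\gamma\epsilon_1^2}\right),$$
already for rectangles and constant local classifiers in the plane. We also give the optimal form of their lower bound for arbitrary non-degenerate distributions. Every such distribution requires $\Omega(k^2\lambda^{-1+O(1/k)}/\log(1/\lambda))$ points, where $k=\log(1/\epsilon_2)/(\epsilon_1\sqrt\gamma)$, and for some distributions a bound of this form is attained. The two rates differ because local regions can overlap. For product distributions, the transition between sublinear and linear growth in $1/\lambda$ occurs at dimension of order $\log^2(1/\lambda)$.

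## 1 Introduction

Suppose a lender attaches a simple rule to each automated decision and claims that the rule describes its model on a region around the applicant. A consumer group that cannot inspect the model can still collect many decisions and test each rule on the other applicants in its region. How many applicants must the group recruit?

Bhattacharjee and von Luxburg (2024), abbreviated BvL below, formalized this question. Their auditor estimates the fraction of explanations whose error rate is at least $\gamma$. It is allowed a relative slack $\epsilon_1$ in the threshold and an additive error $\epsilon_2$ in the answer. Let every region have mass at least $\lambda$, and put $\epsilon=\max(\epsilon_1,\epsilon_2)$. Their main theorem and its companion place the required amount of data between
$$\Omega\left(\frac{1}{\epsilon\,\lambda^{1-O(\epsilon)}}\right)\qquad\text{and}\qquad\tilde O\left(\frac1{\epsilon_2^2}+\frac1{\lambda\gamma^2\epsilon_1^2}\right).\tag{1}$$

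At fixed tolerances these bounds differ by a power of $\lambda$. The lower bound also ignores $\gamma$ and the smaller of the two tolerances. This paper determines the correct dependence on each parameter.

### 1.1 Our contributions: tight data requirements for auditing

The lower bound in (1) holds for *every* non-degenerate distribution, while the upper bound must cover the *worst* one. We show that the two cases have different answers, and we find both. Let
$$k=\frac{\log(1/\epsilon_2)}{\epsilon_1\sqrt\gamma}.$$

1. **Every distribution.** Under the hypotheses of BvL's main theorem, auditing requires $\Omega\big(\frac{k^2}{\log(1/\lambda)}\lambda^{-1+O(1/k)}\big)$ points (Theorem 4.1). Up to the two implicit absolute constants, no better bound holds for all distributions (Theorem 5.1).
2. **The worst distribution.** For one fixed planar distribution, and for all continuous product distributions in high dimension, auditing requires $\Omega\big(\frac{\log(1/(\epsilon_2\delta))}{\lambda\gamma\epsilon_1^2}\big)$ points (Theorem 4.2). This many always suffice (Theorem 4.3), so the rate is tight in all five parameters.
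3. **The exact exponent for disjoint regions.** BvL's hard explainer partitions the space. For such explainers and generic fixed tolerances, the sample complexity is $\Theta(\lambda^{-1+1/m})$ for an explicitly characterized integer $m=\Theta(k)$ (Theorem 4.4).

The third result shows that no partition of a fixed distribution can yield a lower bound of order $1/\lambda$ at fixed tolerances. We reach that order by making many regions share most of their mass.

### 1.2 Related Work

The closest work is BvL. From it we take the framework, the use of a finely randomized classifier with moment-matched error rates, and the idea of validating one part of the sample on the other. Dasgupta et al. (2022) studied the estimation of faithfulness earlier, in a discrete setting. Bressan et al. (2026) characterize when average labels over neighborhoods can be learned, and they note the connection to auditing. Their lower bounds concern predicting these averages under an unknown distribution, whereas ours concern a single number under a known distribution. Their star graph example, in which many points share a neighbor, is similar in spirit to our overlapping regions.

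With disjoint regions, auditing resembles inference about a population of coins (Tian et al., 2017; Vinayak et al., 2019). Lee and Valiant (2021) estimate the fraction of coins with bias above a threshold when the algorithm chooses how often to flip each coin. Our auditor has no such choice.

Pairing moment-matched priors with unbiased estimates of polynomials is an established method (Lepski et al., 1999; Cai and Low, 2011; Wu and Yang, 2019; Polyanskiy and Wu, 2019). The logarithmic factors in Theorem 4.1 parallel those of Wu and Yang for support size. The degree needed to approximate a step function is also well understood (Eremenko and Yuditskii, 2007; Diakonikolas et al., 2010; Malykhin and Ryutin, 2023). Appendix D proves the versions we use, and we claim no novelty for it.

## 2 Local Explanations

### 2.1 Preliminaries

Let $\mu$ be a distribution on $\mathbb R^d$ and let $f:\mathbb R^d\to\{\pm1\}$ be a classifier. We call $\mu$ **non-degenerate** if some coordinate has an atomless marginal, which is equivalent to BvL's definition. A **continuous product distribution** has independent coordinates with atomless marginals.

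The class $\mathcal H_d$ consists of the rectangles $\prod_j(a_j,b_j]$, with infinite endpoints allowed. The class $\mathcal C_d$ consists of the two constant classifiers. Logarithms are natural, and all maps are jointly measurable.

### 2.2 Explainers, their loss and their locality

**Definition 2.1 (BvL).** An **explainer** $E$ assigns to $f$ and $x$ a region $R_x\ni x$ and a classifier $g_x:R_x\to\{\pm1\}$. The **local mass**, **error set** and **local loss** at $x$ are
$$p_x=\mu(R_x),\qquad D_x=\{y\in R_x:g_x(y)\ne f(y)\},\qquad \ell_x=\mu(D_x)/p_x.$$
The **explainability loss** is $L_\gamma=L_\gamma(E,f)=\Pr_{x\sim\mu}[\ell_x\ge\gamma]$. The **locality** is $\inf_{x\in\operatorname{supp}\mu}p_x$.

We write $E\in\mathcal E(\mathcal H_d,\mathcal C_d)$ if all regions are rectangles and all local classifiers are constant. We call $E$ a **partition explainer** if its regions partition the space and points in the same region receive the same explanation.

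### 2.3 A measure of how much local regions overlap

Draw $x\sim\mu$, and then draw $y$ from $\mu$ conditioned on $R_x$. The density of $y$ with respect to $\mu$ is
$$w(y)=\mathbb E_{x\sim\mu}\left[\frac{\mathbf 1(y\in R_x)}{p_x}\right].$$
It measures the influence of the label $f(y)$ on all local losses together. A similar quantity appears in Stone's (1977) conditions for local averaging.

**Definition 2.2.** For an explainer with locality at least $\lambda$, the **overlap** is
$$\kappa(E,f)=\lambda\min\big(\|w\|_{L^\infty(\mu)},\ k^2\|w\|^2_{L^2(\mu)}\big).$$

The overlap lies in $[\lambda,1]$. Partition explainers have $w=1$ almost everywhere, so their overlap is $\lambda$.

## 3 The Auditing Framework

An auditor receives $x_1,\dots,x_n$ drawn i.i.d. from $\mu$, along with their labels and explanations. It may be randomized. It **succeeds** if its output lies in
$$[L_{\gamma_+}-\epsilon_2,\ L_{\gamma_-}+\epsilon_2],\qquad\text{where }\gamma_\pm=\gamma(1\pm\epsilon_1).$$

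Throughout, we assume
$$0<\epsilon_1,\epsilon_2<\tfrac1{48},\qquad 0<\gamma<\tfrac13,\qquad 0<\lambda\le\epsilon_2^2,\qquad 0<\delta\le\tfrac13.$$
The first three conditions are those of BvL's main theorem. The condition on $\lambda$ appears in their Appendix A.1.

**Definition 3.1.** The **sample complexity** $N_\mu(\lambda,\delta)$ is the least $n$ for which some auditor succeeds with probability at least $1-\delta$ for every $f$ and every $E\in\mathcal E(\mathcal H_d,\mathcal C_d)$ of locality at least $\lambda$.

As in BvL's lower bound, $\mu$ is fixed before the auditor is chosen, so the auditor may know it. This only strengthens lower bounds. For each upper bound we state what the auditor needs to know.

## 4 How much data does an audit require?

### 4.1 A lower bound for every distribution

**Theorem 4.1 (lower bound for every distribution).** There are absolute constants $c_0,c_1>0$ with the following property. Let $\mu$ be non-degenerate, and let
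$$n\le c_0\,\frac{k^2}{\log(1/\lambda)}\,\lambda^{-1+c_1/k}.$$
Then every auditor with $n$ points fails with probability greater than $1/3$ for some $f$ and some $E\in\mathcal E(\mathcal H_d,\mathcal C_d)$ of locality exactly $\lambda$.

Since $k/\log(1/\lambda)\ge\lambda^{1/k}$ and $k\ge1/\epsilon$, this contains the lower bound in (1). The loss in the exponent drops from order $\max(\epsilon_1,\epsilon_2)$ to order $\epsilon_1\sqrt\gamma/\log(1/\epsilon_2)$. For example, fix $\gamma$ and $\epsilon_2$ and take $\epsilon_1=1/\log(1/\lambda)$. Then (1) gives $\lambda^{-1+\Theta(\epsilon_2)}$, while Theorem 4.1 gives $\Omega(\lambda^{-1}\log(1/\lambda))$.

**Proof intuition of Theorem 4.1:** We draw the local losses from one of two priors with matching moments and different tail probabilities. Both priors confine $\sqrt\ell$ to a window of radius $r$ around $\sqrt\gamma$. Such a window leaves room to match about $rk$ moments, and each label reveals information of order $r^2$. With $M$ regions, the priors remain indistinguishable up to about $(k/r)M^{-O(1/(rk))}$ points per region. We then optimize $r$. The proof is in Appendix A.

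### 4.2 A lower bound with no loss in the exponent

Let $\Gamma_0=\{(s,1-s):0<s<1\}$ and $\Gamma_1=\Gamma_0+(1,1)$. The **two-segment distribution** is uniform on $\Gamma_0\cup\Gamma_1$. For $d>2$ we pad it with zero coordinates. It is non-degenerate and does not depend on any parameter of the audit.

**Theorem 4.2 (optimal worst-case lower bound).** Let $\mu$ be the two-segment distribution, or any continuous product distribution with $d\ge3\log^2(1/\lambda)$. Then, for an absolute constant $c>0$,
$$N_\mu(\lambda,\delta)\ge c\,\frac{\log(1/(\epsilon_2\delta))}{\lambda\gamma\epsilon_1^2}.$$

**Proof intuition of Theorem 4.2:** With $1/\lambda$ disjoint regions, a few regions receive several points well before $n$ reaches $1/\lambda$, and these regions give away the prior. We instead stretch the rectangles so that most of their mass lies in one of only $O(\epsilon_2^{-2})$ small sets, which we call *hubs*. The hubs determine a constant fraction of all local losses, yet the auditor rarely samples from them. The proof is in Appendix A.

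### 4.3 Matching upper bounds

**Theorem 4.3 (upper bounds).** There are auditors that succeed with probability at least $1-\delta$, for all $\mu$, all $f$ and all explainers of locality at least $\lambda$, under the following conditions.

(a) With no knowledge of $\mu$, it suffices to have
$$O\left(\frac{\log(1/(\epsilon_2\delta))}{\lambda\gamma\epsilon_1^2}\right)\text{ points.}$$

(b) Suppose the auditor knows a bound $\kappa\in[\lambda,1]$ on the overlap and can evaluate the masses of the regions it receives. Then it suffices to have
$$O\left(\frac{k^2\,\kappa^{c/k}}{\lambda\log(1/(\kappa\epsilon_2))}\,\log\frac1\delta\right)\text{ points.}$$

The implicit constants and $c>0$ are absolute.

Part (a) is BvL's auditing strategy with a sharper concentration argument. Together with Theorem 4.2, it determines the worst-case sample complexity in every dimension $d\ge2$, whether or not $\mu$ is known.

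The auditor in (b) does not judge individual explanations. It estimates the average of a polynomial in $\ell_x$, which is possible even when most regions contain no second point. The form of its dependence on $\kappa$ is optimal (Remark A.6). The proofs are in Appendix B.

### 4.4 The exact exponent for disjoint regions

A polynomial $P$ is an **$\eta$-sandwich** on an interval $I$ if
$$\mathbf 1(\ell\ge\gamma_+)-\eta\le P(\ell)\le\mathbf 1(\ell\ge\gamma_-)+\eta\qquad\text{for all }\ell\in I.$$
Let $\eta_m$ be the infimum of those $\eta$ that admit an $\eta$-sandwich on $[0,1]$ of degree at most $m$. This sequence is nonincreasing, starts at $\eta_0=1/2$, and tends to zero by Lemma D.3. So for all but countably many $\epsilon_2$, exactly one $m$ satisfies $\eta_m<\epsilon_2<\eta_{m-1}$.

**Theorem 4.4 (exact exponent).** Fix $\gamma,\epsilon_1,\epsilon_2$ with $\eta_m<\epsilon_2<\eta_{m-1}$, and let $\delta=1/3$. Restrict Definition 3.1 to partition explainers. Then for every non-degenerate $\mu$ the sample complexity is $\Theta(\lambda^{-1+1/m})$ as $\lambda\to0$, with constants depending only on $\gamma,\epsilon_1,\epsilon_2$. Moreover, $m=\Theta(k)$ with absolute constants.

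The proof is in Appendix B.

## 5 High dimension makes auditing harder even at the same locality

BvL argue that high dimension hurts an auditor because it makes $\lambda$ small. It also gives rectangles more room to overlap. The next theorem quantifies this second effect. It applies, for example, to the standard Gaussian and to the uniform distribution on a cube.

**Theorem 5.1 (product distributions).** Let $\mu$ be a continuous product distribution on $\mathbb R^d$, and let $H=\log(1/\lambda)$.

(a) If $d\le H/5$, then for absolute constants $C,c_2>0$,
$$c_0\frac{k^2}{H}\lambda^{-1+c_1/k}\le N_\mu(\lambda,\tfrac13)\le C\frac{k^2}{H}\lambda^{-1+c_2/k}.$$

(b) For every $d$, with $C',c'>0$ depending only on $\gamma,\epsilon_1,\epsilon_2$,
$$N_\mu(\lambda,\tfrac13)\le\frac{C'}\lambda\exp\left(-\frac{c'H^2}{d+H}\right).$$

Our assumptions give $H>5$, so part (a) covers every non-degenerate distribution on the line. Hence Theorem 4.1 can be improved only in its two constants.

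At fixed tolerances, part (b) gives sample complexity $o(1/\lambda)$ whenever $d=o(H^2)$. For $d\ge3H^2$ it is $\Theta(1/\lambda)$, by Theorems 4.2 and 4.3. The proof of Theorem 5.1 is in Appendix C.

## 6 Conclusion

The cost of an audit depends on both locality and overlap. When regions overlap little and their masses are known, polynomially fewer than $1/\lambda$ points suffice at fixed tolerances. Overlapping rectangles can remove this advantage completely, and then checking the explanations one at a time is optimal.

The absolute constants in our proofs are far from optimized. Our sublinear auditors also use the masses of the regions. The optimal rate for low-overlap explainers under an unknown distribution is not determined here.

## Appendix A: Proofs of Theorems 4.1 and 4.2

### A.1 Definitions and notation

In all appendices we write
$$a=\epsilon_1\sqrt\gamma,\qquad h=\log(1/\epsilon_2),\qquad H=\log(1/\lambda),\qquad I_r=\{s^2:|s-\sqrt\gamma|\le r\}.$$
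Thus $k=h/a$, $a<1/80$ and $h>\log48$. For $2a\le r\le1/10$, the interval $I_r$ lies in $[0,1/2]$ and contains $\gamma_\pm$ in its interior.

**Definition A.1.** A **hub system of size $M$** for a non-degenerate $\mu$ consists of numbers $\beta\in[2/3,1]$ and $v\in[1/4,1]$ together with:

1. disjoint **hubs** $S_1,\dots,S_M$, each of mass $\beta\lambda$;
2. disjoint sets $G_1,\dots,G_M$, each of mass $v/M$;
3. for each $x\in G_i$, a rectangle $R_x\ni x$ of mass $\lambda$ that contains $S_i$ and misses the other hubs.

A **hub explainer** does not depend on $f$ and returns $(R_x,+1)$ on $\bigcup_iG_i$. The **standard** hub explainer returns $(\mathbb R^d,-1)$ at all other points. It belongs to $\mathcal E(\mathcal H_d,\mathcal C_d)$ and has locality exactly $\lambda$.

**Proposition A.2.** There are absolute constants $c_0,c_1>0$ with the following property. Suppose $\mu$ has a hub system with $\frac1{4\epsilon_2^2}\le M\le\frac1{2\lambda}$, and
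$$n\le\frac{c_0k^2}{\lambda\log M}\,M^{-c_1/k}.$$
Then every auditor with $n$ points fails with probability greater than $1/3$ on the standard hub explainer and some $f$.

### A.2 Main proofs

**Proof of Theorem 4.1.** Let $M=\lfloor1/(2\lambda)\rfloor$, so that $M\ge1/(4\lambda)\ge1/(4\epsilon_2^2)$. Along a coordinate with atomless marginal, cut out $M$ consecutive slabs of mass $\lambda$. Use the $i$th slab as $S_i$, as $G_i$, and as $R_x$ for each of its points. This is a hub system with $\beta=1$ and $v=M\lambda\ge1/4$. Apply Proposition A.2 and use $M\le1/\lambda$. ∎

**Proof of Theorem 4.2.** We first construct a hub system of every size $M\le1/(2\lambda)$.

*Two segments.* Let $S_i=\{(s,1-s):2(i-1)\lambda<s<2i\lambda\}$, which has mass $\lambda$. Split $\Gamma_1$ into sets $G_1,\dots,G_M$ of equal mass. For $x\in G_i$ let
$$R_x=(2(i-1)\lambda,\ x_1]\times(1-2i\lambda,\ x_2],$$
with any further coordinates unrestricted. Then $R_x\cap\Gamma_0=S_i$ and $R_x\cap\Gamma_1=\{x\}$. This is a hub system with $\beta=1$ and $v=1/2$.

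*Product distributions.* Applying the marginal distribution functions maps $\mu$ to the uniform distribution on $(0,1]^d$. Preimages of rectangles are rectangles of the same mass, so we may work in the cube. Cut it into $M$ equal slabs, and identify each slab with $(0,1]^d$ by rescaling. Within a slab, mass $\lambda$ corresponds to volume $M\lambda$.

The hub of a slab is $(0,e^{-u}]^d$, where $e^{-ud}=2M\lambda/3$. Thus $\beta=2/3$ and $ud\le H+\log(3/2)\le1.1H$. For $x$ in the slab, the rectangle $\prod_j(0,\max(x_j,e^{-u})]$ contains both $x$ and the hub. Its volume is $e^{T(x)}$ times that of the hub, where
$$T(x)=\sum_{j=1}^d(u+\log x_j)_+.$$
For uniform $x$, each $-\log x_j$ is a standard exponential variable. Hence
$$\mathbb E\,T\le d\int_0^u(u-s)\,ds=\frac{(ud)^2}{2d}\le\frac{1.21H^2}{6H^2}<\frac14.$$

Let $G_i$ be the part of the $i$th slab where $T\le\log(3/2)$. Since $\log(3/2)>1/3$, Markov's inequality shows that it fills a fraction $v\ge1/4$ of the slab. For $x\in G_i$, the rectangle above has volume at most $M\lambda<1$. Raising its upper endpoints to a common power in $(0,1]$ enlarges it, within the slab, to volume exactly $M\lambda$. We take the result as $R_x$.

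*Dependence on $\epsilon_2$.* Take $M=\lfloor1/(2\epsilon_2^2)\rfloor$ in Proposition A.2. Then $\log M\le2h$ and $M^{-c_1/k}\ge e^{-2c_1a}\ge e^{-c_1}$. Therefore
$$N_\mu(\lambda,\delta)=\Omega\left(\frac{h}{\lambda a^2}\right).\tag{2}$$

*Dependence on $\delta$.* Take $M=1$, the standard explainer, and the random classifier of Section A.3. Let $\nu_0$ and $\nu_1$ be point masses at $\gamma(1-2\epsilon_1)$ and $\gamma(1+2\epsilon_1)$. By Lemma A.3, with probability tending to one, $L_{\gamma_-}=1-v\le3/4$ under $\nu_0$ and $L_{\gamma_+}=1$ under $\nu_1$.

Suppose an auditor fails with probability at most $\delta$ for every $f$. Compare its output with $7/8$ and let $Q\to\infty$ in Lemma A.3. This gives a test between $\mathbb P_{\nu_0}$ and $\mathbb P_{\nu_1}$ whose two error probabilities sum to at most $2\delta$.

The two laws differ only in the labels inside the hub. These are independently negative with probability $\theta_0=\gamma(1-2\epsilon_1)/\beta$ or $\theta_1=\gamma(1+2\epsilon_1)/\beta$. As $\gamma/\beta\le\theta_1\le3/4$,
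$$\mathrm{KL}(\mathbb P_{\nu_0}\|\mathbb P_{\nu_1})\le n\beta\lambda\,\frac{(\theta_1-\theta_0)^2}{\theta_1(1-\theta_1)}\le64n\lambda a^2.$$
The Bretagnolle–Huber inequality states that the errors of any test sum to at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Chapter 2). Hence $n\ge\log(1/(4\delta))/(64\lambda a^2)$. Combining this with (2) proves the theorem, because $\log(1/(\epsilon_2\delta))\le3\max(h,\log(1/(4\delta)))$. ∎

**Proof of Proposition A.2.** Set
$$r=\min\left(\frac1{10},\frac{3300\log M}{k}\right),\qquad m=\left\lceil\frac{rk}{1650}\right\rceil,\qquad\eta=12\epsilon_2<\frac14.$$
We have $\log M\ge2h-\log4\ge h$, so $r\ge2a$. We also have $\log(1/\eta)=h-\log12\ge h/3$. By Lemma D.2, no $\eta$-sandwich on $I_r$ has degree less than $m$. Lemma D.1 then gives priors $\nu_0,\nu_1$ on $I_r$ with equal moments of all orders below $m$ and
$$\nu_1(\xi>\gamma_+)-\nu_0(\xi>\gamma_-)>24\epsilon_2.$$

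Take $\tau=4\epsilon_2$. Then $M\tau^2\ge4$ and $v(24\epsilon_2-2\tau)\ge4\epsilon_2$. By Lemmas A.4 and A.5(b), every auditor fails as claimed provided that
$$n\lambda\le\frac{m}{53000\,r^2}M^{-2/m}.$$
The right side is at least an absolute constant times $\frac kr\exp\big(-\frac{3300\log M}{rk}\big)$. By the choice of $r$,
$$\frac k{3300\log M}\le\frac1r\le10+\frac k{3300\log M}.$$
So the right side is at least an absolute constant times $\frac{k^2}{\log M}M^{-33000/k}$. ∎

### A.3 Constructing the random classifier $f^*$

Fix a hub system and a hub explainer. A **prior** is a finitely supported distribution $\nu$ on $[0,\beta]\setminus\{\gamma_-,\gamma_+\}$. Given $\nu$ and an integer $Q$, we build $f^*$ in three steps.

1. Draw $\xi_1,\dots,\xi_M$ independently from $\nu$.
2. Split each $S_i$ into $Q$ pieces of equal mass, which is possible because $\mu$ is atomless. Independently label each piece $-1$ with probability $\xi_i/\beta$, and $+1$ otherwise.
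3. Label all points outside the hubs $+1$.

Let $\mathbb P_\nu$ be the law of $n$ labeled points in the following idealized experiment. Draw the $\xi_i$ as above and draw $X\sim\mu^n$. Give each *sample point* in $S_i$ an independent label that is $-1$ with probability $\xi_i/\beta$, and label the remaining points $+1$.

The explanations are a fixed function of $X$, so they carry no further information.

### A.4 Properties of $f^*$

Put $\sigma=0$ if the explainer is standard and $M\lambda\le1/2$. Otherwise put $\sigma=1-v$.

**Lemma A.3.** Let $Q\to\infty$ with everything else fixed. The law of $(X,f^*(X))$ converges to $\mathbb P_\nu$ in total variation. With probability tending to one, for both signs,
$$L_{\gamma_\pm}=\frac vM\,\#\{i:\xi_i>\gamma_\pm\}+b_\pm,\qquad\text{where }1-v-\sigma\le b_\pm\le1-v.$$

*Proof.* Given $X$, the labels have the same law in both experiments unless two points share a piece. That event has probability at most $n^2/Q$.

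On $G_i$, the local loss is $\beta$ times the fraction of negative pieces of $S_i$. This converges in probability to $\xi_i$, which differs from $\gamma_\pm$. The term $b_\pm$ is the contribution of the remaining points, whose mass is $1-v$. If the explainer is standard and $M\lambda\le1/2$, all these points have local loss $\mu(f^*=+1)\ge1/2>\gamma_+$. ∎

**Lemma A.4.** Let $\nu_0,\nu_1$ be priors with $\mathrm{TV}(\mathbb P_{\nu_0},\mathbb P_{\nu_1})\le1/10$, and let $\Delta=\nu_1(\xi>\gamma_+)-\nu_0(\xi>\gamma_-)$. Suppose $\tau>0$ satisfies
$$M\tau^2\ge2\qquad\text{and}\qquad v(\Delta-2\tau)-\sigma>2\epsilon_2.$$
Then every auditor fails with probability greater than $1/3$ for some $f$.

*Proof.* Define
$$s_0=v\big(\nu_0(\xi>\gamma_-)+\tau\big)+1-v+\epsilon_2,\qquad s_1=v\big(\nu_1(\xi>\gamma_+)-\tau\big)+1-v-\sigma-\epsilon_2.$$
By assumption $s_0<s_1$. By Lemma A.3 and Hoeffding's inequality, $L_{\gamma_-}+\epsilon_2\le s_0$ under $\nu_0$, except with probability $e^{-4}+o(1)$. Likewise $L_{\gamma_+}-\epsilon_2\ge s_1$ under $\nu_1$, except with probability $e^{-4}+o(1)$.

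Consider the test that chooses $\nu_1$ when the auditor's output exceeds $s_0$. Its errors sum to at least $9/10-o(1)$. Outside the two exceptional events, an error of the test is a failure of the auditor. So for large $Q$, the two average failure probabilities sum to at least $9/10-2e^{-4}-o(1)>2/3$. Some realization of $f^*$ therefore has failure probability above $1/3$. ∎

**Lemma A.5.** Suppose the priors $\nu_0,\nu_1$ have equal moments of all orders below $m$.

(a) We have $\mathrm{TV}(\mathbb P_{\nu_0},\mathbb P_{\nu_1})\le M(n\lambda)^m$.

(b) If both priors are supported on $I_r$ with $r\le1/10$, and $n\lambda\le\frac m{53000r^2}M^{-2/m}$, then $\mathrm{TV}(\mathbb P_{\nu_0},\mathbb P_{\nu_1})\le1/10$.

*Proof.* Let $T_N$ be the total variation distance between the two laws of $N$ labels from one hub. The law of $X$ does not depend on the prior, and given $X$ the hubs are independent. Thus
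$$\mathrm{TV}(\mathbb P_{\nu_0},\mathbb P_{\nu_1})\le M\,\mathbb E\,T_N,\qquad N\sim\mathrm{Bin}(n,\beta\lambda).$$
The probability of a string of $N$ labels is a polynomial of degree $N$ in $\xi$. So $T_N=0$ for $N<m$. Part (a) follows from $\Pr[N\ge m]\le(n\lambda)^m$.

For (b), put $\theta=\xi/\beta$ and $\bar\theta=(\sqrt\gamma+r)^2/\beta\le3/4$. Let $z=(\theta-\bar\theta)/\sqrt{\bar\theta(1-\bar\theta)}$. For $\xi\in I_r$ we have $0\le\sqrt{\bar\theta}-\sqrt\theta\le2r/\sqrt\beta$, and hence
$$z^2\le16\big(\sqrt{\bar\theta}-\sqrt\theta\big)^2\le96r^2.$$

Let $Y_i$ indicate a negative label, and put $\chi_i=(Y_i-\bar\theta)/\sqrt{\bar\theta(1-\bar\theta)}$. The density of $\mathrm{Ber}(\theta)^N$ with respect to $\mathrm{Ber}(\bar\theta)^N$ is
$$\prod_{i=1}^N(1+z\chi_i)=\sum_{U\subseteq[N]}z^{|U|}\prod_{i\in U}\chi_i.$$
The products of the $\chi_i$ are orthonormal under $\mathrm{Ber}(\bar\theta)^N$. Since $z$ is affine in $\xi$, its moments of order below $m$ agree under the two priors. By Cauchy–Schwarz,
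$$T_N^2\le\frac14\sum_{j\ge m}\binom Nj\big(\mathbb E_{\nu_1}z^j-\mathbb E_{\nu_0}z^j\big)^2\le\sum_{j\ge m}\binom Nj(96r^2)^j.$$
Now $\mathbb E\binom Nj\le(en\lambda/j)^j$. Put $q=96en\lambda r^2/m$, which is at most $M^{-2/m}/200$. Then
$$(\mathbb E\,T_N)^2\le\sum_{j\ge m}q^j\le2q^m\le\frac1{100M^2}.\qquad∎$$

**Remark A.6.** On the two-segment distribution, the standard explainer has overlap at most $\frac1{2M}+\frac\lambda2\le\frac1M$. Given $\kappa\in[4\lambda,1]$, choose $M=\lceil\max(1/\kappa,1/(4\epsilon_2^2))\rceil$. Then $M\le1/(2\lambda)$ and $M\le1/(\kappa\epsilon_2^2)$. By Proposition A.2, explainers of overlap at most $\kappa$ require
$$\Omega\left(\frac{k^2\kappa^{c_1/k}}{\lambda\log(1/(\kappa\epsilon_2))}\right)$$
points. At constant $\delta$, this matches Theorem 4.3(b) up to the absolute constants in the prefactor and the exponent.

## Appendix B: Proofs of Theorems 4.3 and 4.4

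### B.1 Description of the auditors

Both auditors use a set $X_1$ of $n$ sample points and an independent validation sample $X_2$.

**The threshold auditor.** Take $|X_2|=n$. Flag $x\in X_1$ if $|X_2\cap D_x|>\gamma|X_2\cap R_x|$. Return the fraction of flagged points.

**The polynomial auditor.** Fix a polynomial $P(\ell)=\sum_{j=0}^m\alpha_j\ell^j$, and take $|X_2|\sim\mathrm{Poisson}(n)$. Write $(K)_j=K(K-1)\cdots(K-j+1)$, and define
$$K_x=|X_2\cap D_x|,\qquad Z_x=\sum_{j=0}^m\alpha_j\frac{(K_x)_j}{(np_x)^j}.$$
Return $\hat L=\frac1n\sum_{x\in X_1}Z_x$.

Sample points are counted with multiplicity. By Markov's inequality, aborting when $|X_2|>10n$ adds at most $1/10$ to the failure probability. So the polynomial auditor can be run with $11n$ points.

### B.2 Main proofs

**Proof of Theorem 4.3(a).** Use the threshold auditor with $n=\lceil7\log(4/(\epsilon_2\delta))/(\lambda a^2)\rceil$. Call $x$ *misjudged* if $\ell_x\ge\gamma_+$ and $x$ is not flagged, or if $\ell_x<\gamma_-$ and $x$ is flagged.

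Fix $x$ with $s=|\ell_x-\gamma|\ge\gamma\epsilon_1$. For $y\sim\mu$, consider $\mathbf 1(y\in D_x)-\gamma\mathbf 1(y\in R_x)$. It has mean $p_x(\ell_x-\gamma)$ and lies in an interval of length one. Its variance is at most $p_x(\ell_x+\gamma)\le3p_xs/\epsilon_1$. By Bernstein's inequality, $x$ is misjudged with probability at most
$$\exp\left(-\frac{np_x^2s^2}{6p_xs/\epsilon_1+2p_xs/3}\right)\le e^{-n\lambda a^2/7}\le\frac{\epsilon_2\delta}4.$$
By Markov's inequality, at most an $\epsilon_2/2$ fraction of $X_1$ is misjudged, except with probability $\delta/2$.

Since $\lambda\le\epsilon_2^2$, we also have $2e^{-n\epsilon_2^2/2}\le\delta/2$. So by Hoeffding's inequality, both of the following hold except with probability $\delta/2$:

- the fraction of $X_1$ with $\ell_x\ge\gamma_+$ is at least $L_{\gamma_+}-\epsilon_2/2$;
- the fraction of $X_1$ with $\ell_x\ge\gamma_-$ is at most $L_{\gamma_-}+\epsilon_2/2$.

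Outside the two exceptional events the auditor succeeds. ∎

**Proof of Theorem 4.3(b).** Let $J=\log(1/\kappa)$, and let $C_2\ge1$ be an absolute constant chosen below. If $J\le C_2h$, then $\kappa^{c/k}\ge e^{-cC_2}$ and $\log(1/(\kappa\epsilon_2))\le(C_2+1)h$. In this case the claim follows from part (a).

Suppose $J>C_2h$. Use the polynomial auditor with $P$ from Lemma D.3, and choose its degree bound $m$ so that $k\le m\le C_1k$ for an absolute constant $C_1$. Set
$$y=e^{J/(4m)},\qquad n=\left\lceil\frac{120m^2}{\lambda Jy}\right\rceil.$$
Since $\lambda\le\kappa$, the quantity inside the ceiling is at least $120e^{3J/4}/J\ge\kappa^{-2/3}$. We also have $30m^2/(n\lambda)\le Jy/4$. So the quantity $V$ of Lemma B.1 satisfies
$$V\le y^m\sum_{j=1}^m\frac{(J/4)^j}{j!}\le e^{J/2}=\kappa^{-1/2}.$$

By Lemma B.1 and the sandwich property,
$$\mathbb E\hat L=\mathbb E_xP(\ell_x)\in[L_{\gamma_+}-\epsilon_2/2,\ L_{\gamma_-}+\epsilon_2/2].$$
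Condition on $X_1$ and apply the law of total variance. Lemma B.1 with $B=1$ gives
$$\operatorname{Var}\hat L\le\frac1n+\frac{\mathbb E\,C(x,x)}n+\mathbb E|C(x,x')|\le\frac{1+V}n+C_1^2\kappa V\le2\kappa^{1/6}+C_1^2\kappa^{1/2}.$$
As $\kappa<\epsilon_2^{C_2}$, this is at most $\epsilon_2^2/100$ when $C_2$ is large enough. By Chebyshev's inequality, the auditor fails with probability at most $0.04+0.1$, including the chance of aborting.

Finally, $1/y\le\kappa^{1/(4C_1k)}$ and $J\ge\frac12\log(1/(\kappa\epsilon_2))$. The median of $O(\log(1/\delta))$ independent runs therefore achieves the stated bound. ∎

**Proof of Theorem 4.4.** *Lower bound.* Cut the space into $M=\lfloor1/\lambda\rfloor-1$ slabs of mass $\lambda$ and one last slab of mass in $[\lambda,2\lambda)$. Explain each point by its slab and the constant $+1$. This partition explainer is a hub explainer with $\beta=1$ and $v=M\lambda$, and $v\to1$ as $\lambda\to0$.

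Fix $\eta\in(\epsilon_2,\eta_{m-1})$. Lemma D.1 on $[0,1]$ gives priors with equal moments below order $m$ and $\Delta>2\eta$. If $n\le\lambda^{-1+1/m}/10$, Lemma A.5(a) bounds the total variation distance by $1/10$. For small $\lambda$, Lemma A.4 then applies with $\tau=(\eta-\epsilon_2)/2$.

*Upper bound.* Fix $\eta\in(\eta_m,\epsilon_2)$ and an $\eta$-sandwich $P$ on $[0,1]$ of degree at most $m$. Let $B=\max_{[0,4]}|P|$. For a partition explainer, $Z_x$ takes a single value $Z_R$ on each region $R$, and $Z_R=\alpha_0$ if $X_2$ misses $R$. From $X_2$ alone, the auditor can therefore compute
$$\tilde L=\alpha_0+\sum_{R:\,R\cap X_2\ne\emptyset}\mu(R)(Z_R-\alpha_0)=\int Z_x\,d\mu(x).$$
By Lemma B.1, the mean of $\tilde L$ lies in $[L_{\gamma_+}-\eta,L_{\gamma_-}+\eta]$. Its variance is $\mathbb E\,C(x,x')\le B^2\lambda V$, since $w=1$.

When $n\lambda\le1$ we have $V\le e^{30m^2}(n\lambda)^{-m}$. So for $n=\lceil C\lambda^{-1+1/m}\rceil$ and small $\lambda$, the variance is at most $B^2e^{30m^2}C^{-m}$. For a large constant $C$ this is below $(\epsilon_2-\eta)^2/10$. The failure probability is then at most $1/5$, including the chance of aborting.

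*Size of $m$.* Lemma D.3 and $\eta_{m-1}>\epsilon_2$ give $m=O(k)$. Lemma D.2 with $r=1/10$ and $\eta=\epsilon_2$ gives $m\ge k/5500$. ∎

### B.3 A covariance lemma

**Lemma B.1.** Suppose $|P|\le B$ on $[0,4]$. Let $C(x,x')$ be the covariance of $Z_x$ and $Z_{x'}$ over $X_2$, and let
$$V=\sum_{j=1}^m\frac1{j!}\left(\frac{30m^2}{n\lambda}\right)^j.$$
Then $\mathbb E\,Z_x=P(\ell_x)$ and $C(x,x)\le B^2V$ for all $x\in\operatorname{supp}\mu$. For independent $x,x'\sim\mu$,
$$\mathbb E|C(x,x')|\le B^2V\lambda\min\big(\|w\|_\infty,\ m^2\|w\|_2^2\big).$$

*Proof.* We drop the subscript $x$ and use primes for $x'$. The counts in $D\cap D'$, $D\setminus D'$ and $D'\setminus D$ are independent Poisson variables. Hence
$$\mathbb E\big[(1+s)^K(1+s')^{K'}\big]=\exp\big(n\mu(D)s+n\mu(D')s'+n\mu(D\cap D')ss'\big).$$
Comparing coefficients gives $\mathbb E\,Z=P(\ell)$ and
$$C(x,x')=\sum_{j=1}^m\frac1{j!}\left(\frac{\mu(D\cap D')}{npp'}\right)^jP^{(j)}(\ell)P^{(j)}(\ell').$$

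Define
$$\rho=\frac{\lambda\,\mu(D\cap D')}{pp'\sqrt{\ell\ell'}},$$
with $\rho=0$ if $\ell\ell'=0$. Since $\mu(D\cap D')\le\sqrt{p\ell\,p'\ell'}$, we have $\rho\le1$. The quantity raised to the power $j$ above equals $\rho\sqrt{\ell\ell'}/(n\lambda)$. Lemma D.4 and $(2e)^2<30$ now give
$$|C(x,x')|\le B^2V\rho.\tag{3}$$
In particular $C(x,x)\le B^2V$.

The Markov brothers' inequality gives $|P'|\le Bm^2/2$ on $[0,4]$. Applying Lemma D.4 to $P'$, we get
$$\ell^{(j-1)/2}|P^{(j)}(\ell)|\le\tfrac12Bm^2(2em)^{j-1}\le Bm(2em)^j.$$
This yields a second bound,
$$|C(x,x')|\le B^2Vm^2\rho\sqrt{\ell\ell'}\le B^2Vm^2\lambda\,\frac{\mu(R\cap R')}{pp'}.\tag{4}$$

By Fubini's theorem, $\mathbb E[\mu(R\cap R')/(pp')]=\|w\|_2^2$, which handles (4). For (3), restrict all expectations to points with $\ell_x>0$. By Fubini and Cauchy–Schwarz,
$$\mathbb E\rho=\lambda\int\left(\mathbb E_x\frac{\mathbf 1(y\in D_x)}{p_x\sqrt{\ell_x}}\right)^2d\mu(y)\le\lambda\int w(y)\,\mathbb E_x\frac{\mathbf 1(y\in D_x)}{\mu(D_x)}\,d\mu(y)\le\lambda\|w\|_\infty.\qquad∎$$

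## Appendix C: Proof of Theorem 5.1

### C.1 Main proof

The lower bound in (a) is Theorem 4.1. If $d\le H/5$, then $8^d\le\lambda^{-1/2}$. Lemma C.1 then bounds the overlap by $\lambda^{1/4}$, and Theorem 4.3(b) gives the upper bound.

For (b), apply Lemma C.1 and Theorem 4.3(b) with $\kappa=\min\big(1,\ k^2e^{-H^2/(32d+8H)}\big)$. ∎

### C.2 The overlap of rectangles

**Lemma C.1.** Let $\mu$ be a continuous product distribution. Every explainer with rectangular regions and locality at least $\lambda$ satisfies
$$\lambda\|w\|_\infty\le\sqrt{8^d\lambda},\qquad\lambda\|w\|_2^2\le\exp\left(-\frac{H^2}{32d+8H}\right).$$

*Proof.* Let $F_j$ be the marginal distribution functions. Replace each point $x$ by $(F_j(x_j))_j$, and each rectangle $\prod_j(a_j,b_j]$ by the box $\prod_j[F_j(a_j),F_j(b_j)]$. Points of a rectangle are mapped into its box. Masses of rectangles and of their intersections become volumes, and $x\sim\mu$ becomes uniform on $[0,1]^d$.

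*First bound.* If $y\in R_x$, then $p_x\ge\prod_j|x_j-y_j|$. Since $\lambda/p_x\le\sqrt{\lambda/p_x}$,
$$\lambda w(y)\le\sqrt\lambda\,\prod_{j=1}^d\int_0^1|s-y_j|^{-1/2}\,ds\le\sqrt\lambda\,(2\sqrt2)^d.$$

*Second bound.* We start in one dimension. Fix an interval $I'\subseteq[0,1]$ of length $b=e^{-u}$, and let $t(s)$ be the distance from $s$ to $I'$. If an interval $I\ni s$ meets $I'$ in length $\omega>0$, then $|I|\ge\omega+t(s)$. Since $\omega\le b$,
$$\frac{|I\cap I'|^2}{|I||I'|}\le\frac{\omega^2}{(\omega+t(s))\,b}\le\frac b{b+t(s)}.$$
The two gaps beside $I'$ have total length $1-b$. By concavity of the logarithm,
$$\int_0^1\frac{b\,ds}{b+t(s)}\le b+2b\log\frac{1+b}{2b}=e^{-u}\big(1+u+2\log\cosh\tfrac u2\big)\le e^{-u}\big(1+\tfrac u2\big)^2.$$
Let $\psi(s)=s-\log(1+s)$. This function is convex and satisfies $\psi(s)\ge s^2/(2+2s)$ for $s\ge0$. By Cauchy–Schwarz,
$$\int_0^1\sup_{I\ni s}\frac{|I\cap I'|}{\sqrt{|I||I'|}}\,ds\le e^{-\psi(u/2)}.$$

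Now fix $x'$. Let the sides of its box have lengths $e^{-u_j}$, and let $H'=\sum_ju_j=\log(1/p_{x'})$. Independence of the coordinates of $x$ and convexity of $\psi$ give
$$\mathbb E_x\frac{\mu(R_x\cap R_{x'})}{\sqrt{p_xp_{x'}}}\le e^{-\sum_j\psi(u_j/2)}\le e^{-d\psi(H'/(2d))}\le\exp\left(-\frac{H'^2}{8d+4H'}\right).$$
Since $\lambda/\sqrt{p_xp_{x'}}\le e^{-(H-H')/2}$, it follows that
$$\lambda\,\mathbb E_x\frac{\mu(R_x\cap R_{x'})}{p_xp_{x'}}\le\exp\left(-\frac{H-H'}2-\frac{H'^2}{8d+4H'}\right).$$
If $H'\le H/2$, the right side is at most $e^{-H/4}$. If $H/2<H'\le H$, it is at most $e^{-H^2/(32d+8H)}$. The latter bound is the larger of the two. Averaging over $x'$ completes the proof. ∎

## Appendix D: Technical Lemmas

**Lemma D.1.** Let $I$ be an interval with $\gamma_\pm$ in its interior, and let $m\ge1$. Suppose no $\eta$-sandwich on $I$ has degree less than $m$. Then there are finitely supported distributions $\nu_0,\nu_1$ on $I\setminus\{\gamma_-,\gamma_+\}$ with equal moments of all orders below $m$ and
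$$\nu_1(\xi>\gamma_+)-\nu_0(\xi>\gamma_-)>2\eta.$$

*Proof.* The sandwich constraints at $\gamma_\pm$ follow from the others by taking limits from the right. So the constraints indexed by $I\setminus\{\gamma_-,\gamma_+\}$ are already infeasible. Each is a closed half-space in the space of coefficients, and those at any $m$ distinct points define a compact set. Hence a finite subsystem is infeasible.

Farkas' lemma gives finitely supported nonnegative weights $\nu_0$ on the upper constraints and $\nu_1$ on the lower constraints. They satisfy $\int P\,d\nu_0=\int P\,d\nu_1$ whenever $\deg P<m$, and
$$\int\big(\mathbf 1(\xi>\gamma_-)+\eta\big)\,d\nu_0<\int\big(\mathbf 1(\xi>\gamma_+)-\eta\big)\,d\nu_1.$$
Taking $P=1$ shows that their total masses agree. The strict inequality shows that this mass is positive. Normalizing proves the claim. ∎

**Lemma D.2.** Let $r\ge2a$ and $0<\eta\le1/4$. Every $\eta$-sandwich on $I_r$ has degree at least $\frac{r\log(1/\eta)}{550a}$.

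*Proof.* Let $P$ be such a sandwich, of degree $m$, and put $F(z)=P((\sqrt\gamma+z)^2)$. Then
$$|F|\le\tfrac54\text{ on }[-r,r],\qquad|F|\le\eta\text{ on }[-2a,-a],\qquad F(a)\ge\tfrac34.$$
In particular $m\ge1$. Let $j=\lceil64ma/r\rceil$. By Lemma D.5, $|F(z)|\le\frac54e^j$ for complex $|z|\le32a$. Cauchy's estimate then gives
$$\frac{|F^{(j)}(s)|}{j!}\le\frac54\left(\frac e{30a}\right)^j\qquad\text{for }s\in[-2a,a].$$

Interpolate $F$ at $j$ equally spaced nodes running from $-2a$ to $-a$, or at the single node $-a$ if $j=1$. Every node is within $3a$ of $a$. So the interpolation error at $a$ is at most $\frac54(e/10)^j<0.34$.

For $j\ge2$, the absolute values of the Lagrange basis polynomials at $a$ sum to at most
$$\sum_{i=0}^{j-1}\frac{(3(j-1))^{j-1}}{i!\,(j-1-i)!}=\frac{(6(j-1))^{j-1}}{(j-1)!}\le17^{j-1}.$$
The final bound also holds for $j=1$. Therefore $3/4\le0.34+17^{j-1}\eta$. Since $\eta^{2/3}<0.41$, we obtain $17^{j-1}\ge\eta^{-1/3}$. The claim follows from $j-1<64ma/r$ and $192\log17<550$. ∎

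**Lemma D.3.** There is an $(\epsilon_2/2)$-sandwich on $[0,4]$ of degree $O(k)$ that takes values in $[0,1]$ on $[0,4]$.

*Proof.* We use the amplification argument of Diakonikolas et al. (2010). Consider the even, piecewise linear function on $[-2,2]$ that equals $1/8$ for $|s|\le\sqrt{\gamma_-}$, equals $7/8$ for $|s|\ge\sqrt{\gamma_+}$, and interpolates linearly in between. It is $(1/a)$-Lipschitz, because $\sqrt{\gamma_+}-\sqrt{\gamma_-}\ge a$.

Jackson's theorem states that a $\Lambda$-Lipschitz function on $[-2,2]$ is uniformly within $O(\Lambda/q)$ of a polynomial of degree $q$. So our function is within $1/8$ of a polynomial of degree $O(1/a)$. After symmetrizing, this polynomial has the form $P_0(s^2)$. Thus $P_0$ maps $[0,4]$ into $[0,1]$, is at most $1/4$ on $[0,\gamma_-]$, and is at least $3/4$ on $[\gamma_+,4]$.

Let $b=\lceil8\log(2/\epsilon_2)\rceil$ and $P(\ell)=\Pr[\mathrm{Bin}(b,P_0(\ell))>b/2]$. This is a polynomial of degree $O(h/a)$. By Hoeffding's inequality, its error on each of the two intervals is at most $e^{-b/8}\le\epsilon_2/2$. ∎

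**Lemma D.4.** Let $m\ge1$. If $\deg P\le m$ and $|P|\le B$ on $[0,4]$, then
$$\ell^{j/2}|P^{(j)}(\ell)|\le B(2em)^j\qquad\text{for all }\ell\in[0,1]\text{ and }j\ge0.$$

*Proof.* We may assume $\ell>0$ and $j\ge1$. The polynomial $P(s^2)$ is bounded by $B$ on $[\sqrt\ell-1,\sqrt\ell+1]$. Suppose $|z-\ell|=y\sqrt\ell$, and choose $\sqrt z$ with nonnegative real part. Then
$$|\sqrt z-\sqrt\ell|=\frac{|z-\ell|}{|\sqrt z+\sqrt\ell|}\le y.$$
Lemma D.5 gives $|P(z)|\le Be^{2my}$. Cauchy's estimate with $y=j/(2m)$ now yields
$$\ell^{j/2}|P^{(j)}(\ell)|\le B\,j!\,(2em/j)^j\le B(2em)^j.\qquad∎$$

**Lemma D.5 (Bernstein's growth bound).** If $F$ is a polynomial of degree at most $q$ with $|F|\le B$ on $[s_0-r,s_0+r]$, then $|F(z)|\le Be^{q|z-s_0|/r}$ for all $z\in\mathbb C$.

*Proof.* Rescale so that $s_0=0$ and $r=1$. Write $z=(\zeta+\zeta^{-1})/2$ with $|\zeta|\ge1$. The function $\zeta^{-q}F(z)$ is analytic outside the unit disc, including at infinity, and is bounded by $B$ on the unit circle. The maximum principle gives $|F(z)|\le B|\zeta|^q$. Finally, $\log|\zeta|\le\sinh(\log|\zeta|)\le|z|$. ∎
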